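# A short proof of the breakdown point of the minimum diagonal product estimator

Claude

*Autonomous unpublished manuscript*

## Summary

The minimum diagonal product estimator is the mean of the $h$ observations, out of $n$, whose marginal variances have the smallest product. Ro, Zou, Wang and Yin showed that its finite-sample breakdown point is $\min(n-h+1,h-m)/n$, provided that the dimension exceeds one and that $m$, the largest number of observations sharing a value in one coordinate, is less than $h$. We give a short, self-contained proof under the same conditions, valid for every way of choosing among tied subsets. The lower bound is one chain of inequalities, which places the estimate in one of finitely many fixed ellipsoids without any preliminary bound on the estimated scatter. The upper bound uses one contamination for both terms of the minimum.

*Some key words:* Breakdown point; Concentration step; Mahalanobis distance; Minimum covariance determinant estimator.

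## 1. Introduction

A rule for flagging outliers can be trusted only if the outliers cannot move the centre from which distances are measured. The breakdown point of Donoho & Huber (1983) records how much contamination such a centre can withstand.

Let $\mathcal Y=(Y_1,\ldots,Y_n)$ be a list of points $Y_i=(y_{i1},\ldots,y_{ip})^{\mathrm T}\in\mathbb R^p$, with repetitions allowed. The breakdown point of a location estimator $T$ is

$$
\varepsilon_n(T,\mathcal Y)=\min\Bigl\{k/n:\ \sup_{\mathcal Y'}\|T(\mathcal Y')-T(\mathcal Y)\|=\infty\Bigr\},\tag{1}
$$

where $\mathcal Y'$ ranges over the lists in which $k$ observations have been replaced by arbitrary points. We call the other observations retained.

The minimum covariance determinant estimator (Rousseeuw, 1985) has a high breakdown point, but its criterion vanishes identically once the dimension reaches the subset size. Ro et al. (2015) therefore kept only the diagonal of the covariance matrix, and their Theorem 1 gives the exact breakdown point of the resulting estimator. The formula parallels that of Agulló et al. (2008) for multivariate least trimmed squares, which includes the minimum covariance determinant as a special case. Related results have been obtained for estimators whose eigenvalues are bounded below by construction (Puchhammer & Filzmoser, 2023; Raymaekers & Rousseeuw, 2024).

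The diagonal product has no such built-in bound, so a large variance in one coordinate might be offset by a small variance in another. The customary argument for determinant criteria handles this in stages. It bounds the smallest eigenvalue of the selected scatter matrix from below, uniformly over contaminations. It then uses an uncontaminated subset to bound the largest eigenvalue, and finally turns this into a bound on location. An alternative is the $d$-fullness technique (Vandev, 1993; Müller & Neykov, 2003), which combines a general theorem on trimmed likelihoods with a compactness check in the joint location and scatter parameters.

For the diagonal product, these stages can be bypassed. We delete the replaced observations from the criterion but leave its centre at the contaminated estimate. What remains is a product of positive quadratics in that centre, and it bounds the location directly. No eigenvalue bound, compactness argument or auxiliary lemma is needed. The original proof appears in the supplement to Ro et al. (2015), which we have not been able to consult, so our comparison is with the two routes just described.

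Several ingredients are borrowed. The counting of retained points, the comparison with an uncontaminated subset and the placing of outliers on a hyperplane are standard (Rousseeuw, 1985; Lopuhaä & Rousseeuw, 1991; Agulló et al., 2008). Reduction to finitely many functions of the original data is the idea behind $d$-fullness, and Gallegos & Ritter (2005) compare sums of squares over nested subsets. Our contribution is the shorter argument into which these are combined.

## 2. Methods and properties

### 2·1. *Minimum diagonal product estimator*

For a nonempty set $A\subset\{1,\ldots,n\}$, let $\hat\mu(A)$ be the mean of the $Y_i$ with $i\in A$, and put

$$
s_j^2(A)=\frac1{|A|}\sum_{i\in A}\{y_{ij}-\hat\mu_j(A)\}^2,\qquad
P(A)=\prod_{j=1}^p\sum_{i\in A}\{y_{ij}-\hat\mu_j(A)\}^2 .
$$

Fix $h$ with $2\leqslant h\leqslant n$, and write $\mathcal H$ for the family of index sets of size $h$. On $\mathcal H$, the function $P$ is a constant multiple of the product of the marginal sample variances.

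DEFINITION 1 (Ro et al., 2015). *The minimum diagonal product estimator is $\hat\mu_{\mathrm{MDP}}=\hat\mu(H)$, where $H$ is any minimizer of $P$ over $\mathcal H$.*

Let $m\geqslant1$ be the largest number of observations in $\mathcal Y$ that agree in some one coordinate. If $|A|>m$, then no coordinate is constant on $A$, so every $s_j^2(A)$ is positive and $P(A)>0$.

THEOREM 1 (Ro et al., 2015). *Let $p>1$ and $m<h\leqslant n$. However the minimizer in Definition 1 is chosen,*

$$
\varepsilon_n(\hat\mu_{\mathrm{MDP}},\mathcal Y)=\min(n-h+1,\ h-m)/n .\tag{2}
$$

The proof is in the Appendix. It is phrased in terms of the diagonal Mahalanobis distance on which the outlier detection method is based,

$$
d_A^2(u)=\sum_{j=1}^p\frac{\{u_j-\hat\mu_j(A)\}^2}{s_j^2(A)}\qquad(u\in\mathbb R^p),
$$

which is defined whenever $P(A)>0$. Apart from counting and the expansion of a product, it uses only the identity

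$$
\sum_{i\in A}(y_{ij}-u_j)^2=|A|\bigl[s_j^2(A)+\{u_j-\hat\mu_j(A)\}^2\bigr].\tag{3}
$$

The proof also yields an explicit bound. Suppose that fewer than $\min(n-h+1,h-m)$ observations are replaced. Let $A$ be the retained part of the selected subset, and let $G$ be any set of $h$ retained indices. Then the contaminated estimate $u$ satisfies

$$
d_A^2(u)\leqslant P(G)/P(A)-1,\tag{4}
$$

where $d_A$ and $P$ are computed from the original data.

### 2·2. *Algorithm*

In practice the minimizer is approximated by repeating a concentration step from several starting subsets. For completeness we include the second theorem of Ro et al. (2015), which justifies this step. Its proof is the diagonal form of the familiar argument by the arithmetic–geometric mean inequality (Grübel, 1988; Rousseeuw & Van Driessen, 1999), and we claim no novelty for it.

THEOREM 2 (Ro et al., 2015). *Let $H_1\in\mathcal H$ satisfy $P(H_1)>0$, and let $H_2\in\mathcal H$ index $h$ smallest values of $d_{H_1}^2(Y_i)$. Then $P(H_2)\leqslant P(H_1)$. Equality holds if and only if the two subsets have the same mean and the same marginal variances.*

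The derivation of (4) uses minimality only to compare the selected subset with $G$. Under the same limit on the number of replacements, (4) therefore also holds for the best subset found by the algorithm, provided that one of its runs visits a set $G$ of $h$ retained indices.

## Appendix

*Proof of Theorem* 1. Put $k=\min(n-h+1,h-m)$. For a contaminated list $\mathcal Y'$, let $P'$ be its criterion, $H$ any minimizer of $P'$ over $\mathcal H$, and $u$ the mean of $\mathcal Y'$ over $H$. All other quantities refer to $\mathcal Y$.

Suppose that fewer than $k$ observations are replaced. Since $k\leqslant n-h+1$, some $G\in\mathcal H$ is wholly retained. Since $k\leqslant h-m$, the retained part $A$ of $H$ has more than $m$ elements, so $P(A)>0$. Then

$$
\begin{aligned}
P(G)\ \geqslant\ P'(H)\ &\geqslant\ \prod_{j=1}^p\sum_{i\in A}(y_{ij}-u_j)^2\\
&=\ P(A)\prod_{j=1}^p\left[1+\frac{\{u_j-\hat\mu_j(A)\}^2}{s_j^2(A)}\right]\ \geqslant\ P(A)\{1+d_A^2(u)\}.
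\end{aligned}
$$

The four steps are, in order, the minimality of $H$ together with $P'(G)=P(G)$, deletion of the replaced terms, identity (3), and expansion of the product. This is (4), which confines $u$ to a bounded ellipsoid determined by $\mathcal Y$, $A$ and $G$. There are only finitely many pairs $(A,G)$, so the estimator does not break down.

To see that $k$ replacements suffice, relabel the observations and coordinates so that $y_{11}=\cdots=y_{m1}=a$. Replace each of $Y_{m+1},\ldots,Y_{m+k}$ by $(a,t,0,\ldots,0)^{\mathrm T}$ with $t>0$, which is possible because $p>1$ and $m+k\leqslant h\leqslant n$. Then $H$ contains a replaced observation. If $k=n-h+1$, this is because only $h-1$ observations are retained. If $k=h-m$, it is because $P'(\{1,\ldots,h\})=0$, whereas $P'$ is positive on any $h>m$ retained observations. Hence

$$
u_2\geqslant t/h-\max_i|y_{i2}|,
$$

which tends to infinity with $t$. This proves (2). $\square$

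*Proof of Theorem* 2. Put $r_j=s_j^2(H_2)/s_j^2(H_1)$. By (3) and the choice of $H_2$,

$$
\sum_{j=1}^p r_j+d_{H_1}^2\{\hat\mu(H_2)\}
=\frac1h\sum_{i\in H_2}d_{H_1}^2(Y_i)
\leqslant\frac1h\sum_{i\in H_1}d_{H_1}^2(Y_i)=p.\tag{A1}
$$

Therefore $P(H_2)/P(H_1)=\prod_j r_j\leqslant(p^{-1}\sum_j r_j)^p\leqslant1$. Equality forces every $r_j$ to be 1, and then (A1) gives $\hat\mu(H_2)=\hat\mu(H_1)$. Conversely, equal marginal variances give $P(H_2)=P(H_1)$. $\square$
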